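# A Consistency Threshold for Broken Adaptive Ridge Fusion on Lipschitz Signals

Claude

*Autonomous unpublished manuscript*

*Abstract:* We ask whether broken adaptive ridge (BAR) fusion, started from the ridge estimator, can estimate a signal that has no jumps. A fixed Lipschitz function is observed at $n$ equispaced points in Gaussian noise of fixed positive variance, and the tuning parameter $\lambda$ is deterministic. The answer changes at the exponent $\kappa=\log 2/\log 3$. The method is consistent if $\lambda\ge c_0\log n$ for some $c_0>0$ and $\log\lambda=o\{(\log n)^\kappa\}$. If $\log\lambda\ge 3(\log n)^\kappa(\log\log n)^{1-\kappa}$, then, with probability tending to one, it returns the sample mean at every point. In particular, for nonconstant signals it fails for every $\lambda=n^\gamma$ with $0<\gamma<1$, although the $\ell_0$-penalized estimator that it imitates is consistent for all of these. Consistency depends on the presence of noise: on noise-free data, the fit is constant once $\lambda$ exceeds half the squared Lipschitz constant.

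*Key words and phrases:* Consistency, phase transition, reweighted $\ell_2$-penalization, signal approximation.

## 1. Introduction

Step functions are a standard summary of a noisy sequence, and they are often fitted when the underlying mean varies gradually. A segmentation method should therefore remain reliable when the truth is not a step function. The classical methods do. Boysen *et al.* (2009, Theorem 1) showed that least squares with a penalty $\lambda$ per jump is consistent for every square-integrable signal, whenever $\lambda/\log n\to\infty$ and $\lambda/n\to0$. Mammen and van de Geer (1997) obtained convergence rates for the total variation penalty.

A popular substitute for the $\ell_0$ penalty is a sequence of ridge fits, each weighted by the inverse squares of the preceding one. Such weights appear in Gorodnitsky and Rao (1997), and Rippe *et al.* (2012) applied them to adjacent differences. Frommlet and Nuel (2016) analyzed orthogonal designs and studied segmentation numerically. Dai *et al.* (2018) proved an oracle property for the resulting *broken adaptive ridge* (BAR) estimator, and Cubadda *et al.* (2026) studied its error under approximate sparsity in vector autoregressions. The closest work is that of Dai, Chen and Li (2020), who extended the oracle property to general linear contrasts and applied the method to signals and images. Their theorem requires the nonzero contrasts to dominate the error of the initial estimator. A Lipschitz signal is in the opposite situation, because its adjacent differences are $O(1/n)$, while those of the ridge estimator are of order one. To our knowledge, neither consistency nor inconsistency has been established in this case.

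We study this question for the BAR fusion estimator of Dai, Chen and Li (2020), that is, their signal approximator without the sparsity penalty. For a fixed Lipschitz signal in Gaussian noise, we obtain three results. First, with the ridge start, the method is consistent at the usual tuning $\lambda\asymp\log n$, and it remains so while $\log\lambda=o\{(\log n)^\kappa\}$, where
$$\kappa=\log2/\log3=0.6309\ldots .$$
Second, this exponent is exact. Once $\log\lambda\ge3(\log n)^\kappa(\log\log n)^{1-\kappa}$, the fit collapses to a constant. Third, the collapse is caused by the initial value, and a piecewise constant start avoids it for $\log n\le\lambda\ll n/\log n$. The proof of the first result shows that the iteration amplifies local fluctuations of the noise until they single out a sparse set of positions, and the signal is then fitted by jumps at those positions.

Section 2 describes the procedure, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Supplementary Material that follows.

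## 2. The BAR fusion procedure

Consider the model
$$y=\beta_0+\varepsilon,\qquad \beta_{0i}=f(i/n),\quad i=1,\dots,n.$$
Let $M$ be the $(n-1)\times n$ matrix with $(M\beta)_j=\beta_{j+1}-\beta_j$. The iterates are
$$\beta^{(t)}=\arg\min_\beta\ \|y-\beta\|^2+\lambda\sum_{j=1}^{n-1}\frac{(M\beta)_j^2}{(M\beta^{(t-1)})_j^2},\tag{2.1}$$
and the estimator is their limit. A zero denominator constrains the numerator to be zero, and the term is then omitted. This is equation (2.4) of Dai, Chen and Li (2020), with $\lambda_1=0$ and $\lambda_2=\lambda$.

We use the dual form that underlies their algorithm. Put $z^{(t)}=M\beta^{(t)}$ and $r_j^{(t)}=(z_j^{(t-1)})^2/\lambda$. Dropping the superscript $(t)$, let $R=\operatorname{diag}(r)$ and $G=(MM'+R)^{-1}$. The first-order conditions give
$$u=GMy,\qquad \beta=y-M'u,\qquad z=Ru.\tag{2.2}$$
Thus $u_j=\sum_{i\le j}(\beta_i-y_i)$, with $u_0=u_n=0$, and
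$$z_j^{(t)}=\lambda^{-1}(z_j^{(t-1)})^2\,u_j^{(t)}.\tag{2.3}$$
The matrix $M'GM$ is symmetric, has eigenvalues in $[0,1]$, and annihilates $\mathbf 1$. Hence $\beta^{(t)}$ has mean $\bar y$, $\|\beta^{(t)}\|\le\|y\|$, and $\|u^{(t)}\|_\infty\le\sqrt n\,\|y-\bar y\mathbf 1\|$. In particular,
$$|z_j^{(t)}|\le\lambda^{-1}\sqrt n\,\|y-\bar y\mathbf 1\|\,(z_j^{(t-1)})^2.\tag{2.4}$$

**Example 2.1** (*Noise-free data*). Let $\varepsilon=0$, let $f$ be $L$-Lipschitz, and take the ridge start $\beta^{(0)}=y/(1+\xi)$, with $\xi\ge0$. Then $\|z^{(0)}\|_\infty\le L/n$ and $\|y-\bar y\mathbf 1\|\le L\sqrt n/2$. If $\lambda>L^2/2$, then (2.4) gives $z^{(t)}\to0$. The fit is therefore the constant $\bar y$, however large $n$ is.

## 3. Consistency and collapse

We use the following conditions:

(A1) The function $f$ is fixed and $L$-Lipschitz on $[0,1]$, and the $\varepsilon_i$ are independent $N(0,\sigma^2)$, with $\sigma>0$ fixed.

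(A2) The initial value is the ridge estimator $\beta^{(0)}=y/(1+\xi)$, with $\xi\ge0$ fixed.

(A3) The deterministic sequence $\lambda=\lambda_n$ satisfies $\lambda\ge c_0\log n$ for some $c_0>0$, and $\log\lambda=o\{(\log n)^\kappa\}$.

Replacing $(y,\lambda)$ by $(y/\sigma,\lambda/\sigma^2)$ only rescales the iterates, so we take $\sigma=1$ in the lemmas and proofs. Write $\ell=\log n$, $W_j=\sum_{i\le j}\varepsilon_i$, and $S_j=\sum_{i\le j}y_i$. The letters $c$ and $C$ denote positive constants that depend only on $f$, $\xi$, and $c_0$. An *interval* is a set of consecutive indices in $\{1,\dots,n-1\}$, and $r(I)=\sum_{j\in I}r_j$. We call $r$ *$H$-thick* if $|I|\,r(I)\ge1$ for every interval with $|I|\ge H$. Informally, the smoother (2.2) then has bandwidth at most $H$.

The data are called *regular* if:

(R1) $|W_j-W_i|\le3(\ell|j-i|)^{1/2}$ for all $0\le i,j\le n$;

(R2) for every integer $w\ge1$, every interval of length at least $20\ell w$ contains a range $[i-w,i+w]$ with $|S_{i+w}-2S_i+S_{i-w}|\ge\sqrt w$.

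Finally, define
$$H_t=(\ell^5\lambda)^{(3/2)^t-1},\qquad T=\min\{t:H_t>n^{2/3}\}.$$

**Lemma 1.** *Let the errors be independent standard normal, let $\|M\beta_0\|_\infty\le L/n$ and $\lambda\ge1$, and assume (A2). For large $n$, the data are regular with probability at least $1-1/n$, and regular data satisfy:*

*(a) for $1\le t\le T$, $r^{(t)}$ is $H_t$-thick and $\|u^{(t)}\|_\infty\le C\{(\ell H_t)^{1/2}+H_t^2/n\}$;*

*(b) for $0\le t\le T$, $\|z^{(t)}\|_\infty\le\ell^{\,7\cdot2^t}\max(H_t^{-3/2},1/n)$;*

*(c) for $0\le t<T$, $\max_{j\in I}|z_j^{(t)}|\ge\ell^{-2}H_t^{-3/2}$ on every interval with $|I|\ge\ell^3H_t$;*

*(d) for $1\le t<T$, $\|y-\beta^{(t)}\|\le\|\varepsilon\|+Cn^{1/6}$.*

*The constants, and the required size of $n$, depend only on $L$ and $\xi$.*

**Remark 1.** Two rates appear here. The logarithm of the bandwidth bound grows like $(3/2)^t$, and the logarithm of the excess factor in (b) grows like $2^t$. The next lemma shows that the differences do separate at the second rate. Put $\tau=\lceil2\log\log n\rceil$.

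**Lemma 2.** *Assume (A1)–(A3) and fix $A>0$. There is an integer $m$ such that, with $b=\lceil\lambda^{(3/2)^m}\rceil$, the following holds with probability tending to one. There are a set $\mathcal A$ of at most $n\lambda^{-A}$ indices and, for each $j\notin\mathcal A$, an index $j^*\in\mathcal A$ with $|j^*-j|<b$, such that*
$$|z_j^{(t)}|\le(2/3)^{2^{t-m}}\,|z_{j^*}^{(t)}|\qquad(m\le t\le\tau).$$

**Lemma 3.** *Let $n$ be large, $\lambda\ge1$, and $\|\beta^{(0)}\|\le\|y\|\le n$. Suppose that $|z_j^{(s)}|\le n^{-10}$ for some step $s$ and all $j$ outside a set $\mathcal A$. Then the same is true at every step $t\ge s$, and*
$$\|y-\beta^{(t)}\|^2\le\|y-\beta^{(s)}\|^2+C\lambda|\mathcal A|\log n+1.$$

**Remark 2.** Lemma 3 is deterministic. It says that a good fit cannot be lost once its jumps are confined to a sufficiently sparse set.

**Theorem 1** (Consistency threshold). *Suppose that (A1) and (A2) hold.*

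*(i) Under (A3), for every $A>0$,*
$$\Pr\Big\{\sup_{t\ge2\log\log n}\ n^{-1}\|\beta^{(t)}-\beta_0\|^2\le\lambda^{-A}\Big\}\to1.$$

*(ii) If $\lambda$ is deterministic and $\log\lambda\ge3(\log n)^\kappa(\log\log n)^{1-\kappa}$, then*
$$\Pr\Big\{\lim_{t\to\infty}\beta^{(t)}=\bar y\mathbf 1\Big\}\to1.$$

**Remark 3.** Part (i) bounds all late iterates, and hence all their limit points, so no convergence theorem is needed. In part (ii), the mean squared error of the limit tends in probability to $\int_0^1(f-\int_0^1f)^2$.

The exponent has a simple informal explanation. The bandwidth reaches the scale $n^{2/3}$, at which the signal becomes visible, when $(3/2)^T\log\lambda\approx\log n$. The fit survives if the differences have by then separated by a factor larger than $\lambda$, that is, if $2^T$ exceeds $\log\lambda$. At the boundary, $3^T\approx\log n$ and $2^T\approx\log\lambda$.

The collapse can be avoided by changing the initial value.

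**Proposition 1.** *Assume (A1), and let $\log n\le\lambda\le n/\log n$. Split the observations into $k=\lceil\{n/(\lambda\log n)\}^{1/3}\rceil$ consecutive groups whose sizes differ by at most one, and let $\beta^{(0)}$ equal the mean of $y$ on each group. Then*
$$\sup_{t\ge0}\ n^{-1}\|\beta^{(t)}-\beta_0\|^2=O_p\{(\lambda\log n/n)^{2/3}\}.$$

## 4. Discussion

On Lipschitz signals, BAR fusion with the ridge start has a much narrower range of valid tuning parameters than the $\ell_0$ penalty. Example 2.1 and Theorem 1(i) also show that, at $\lambda\asymp\log n$, removing the noise turns a consistent fit into a constant one.

Several questions remain open. The two parts of Theorem 1 identify the exponent of $\log n$, but leave a gap of order $(\log\log n)^{1-\kappa}$ in the critical value of $\log\lambda$. At $\lambda\asymp\log n$, part (i) gives an error smaller than every negative power of $\log n$, and we do not know whether the error is polynomially small in $n$. The results do not cover a data-driven $\lambda$, a positive sparsity penalty, or images. For the BAR trend filter, the informal count in Remark 3 suggests the exponent $\log2/\log(5/2)$, which we have not proved.

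## Supplementary Material

### S1. The matrix $G$

The following facts rest on the classical interpretation of $G$ as the Green function of a killed random walk. Set $G_{ij}=0$ for $j\le0$ and $j\ge n$.

**Lemma S1.** *For every $r\ge0$:*

*(a) $G_{ij}\ge0$, $|G_{ij}-G_{i,j+1}|\le1$, and $\sum_jG_{ij}r_j\le1$. In particular, $\|RGq\|_1\le\|q\|_1$ for all $q$.*

*(b) Under (R1), $|(GM\varepsilon)_i|\le3(2\ell G_{ii})^{1/2}$.*

*(c) If $r$ is $H$-thick and $H\ge1$, then $G_{ij}\le16H\,2^{-|i-j|/(4H)}$ and $\sum_jG_{ij}\le CH^2$.*

*Proof.* The matrix $MM'+R$ is positive definite with nonpositive off-diagonal entries, so $G$ is entrywise nonnegative. Fix $i$. The second difference of $j\mapsto G_{ij}$ is $p_j-1\{j=i\}$, where $p_j=r_jG_{ij}$ for $0<j<n$, $p_0=G_{i1}$, and $p_n=G_{i,n-1}$. Summation by parts gives, for any sequence $F$,
$$\sum_jG_{ij}(F_{j+1}-2F_j+F_{j-1})=\sum_jp_jF_j-F_i.$$
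Taking $F=1$ shows that $p$ is the law of a random index $X$. For $j\ge i$, we have $G_{ij}-G_{i,j+1}=\Pr(X>j)$, and a symmetric identity holds to the left of $i$. This proves (a).

Taking $F_j=|j-i|$ gives $E|X-i|=2G_{ii}$. Taking $F=W$ gives $(GM\varepsilon)_i=EW_X-W_i$, where the expectation is over $X$ only. Jensen's inequality now proves (b).

For (c), put $h=\lceil H\rceil$. If $j\ge i$ and $j+2h<n$, then monotonicity and thickness give
$$G_{ij}-G_{i,j+h}\ge h\Pr(X>j+h)\ge h\sum_{k=j+h+1}^{j+2h}r_kG_{ik}\ge G_{i,j+2h}.$$
Hence $G_{i,j+2h}\le G_{ij}/2$, which also holds trivially when $j+2h\ge n$. Because $G_{ii}\le G_{i,i+2h}+2h$, we obtain $G_{ii}\le4h$. Iterating on both sides of $i$ proves (c). $\square$

### S2. Proof of Lemma 1

By a union bound, (R1) fails with probability $O(n^{-5/2})$. An interval in (R2) contains at least $8\ell$ ranges whose second differences involve disjoint sets of observations. These second differences are independent normal variables with variance $2w$. Each is smaller than $\sqrt w$ in modulus with probability at most $\pi^{-1/2}$, whatever its mean. Thus (R2) fails with probability at most $n^3\pi^{-4\ell}\le n^{-3/2}$.

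We prove (a) and (c) by induction. Let $t<T$ and, if $t\ge1$, assume (a) at step $t$. We claim that, for some integer $1\le w\le C\ell H_t$, every interval of length at least $20\ell w$ contains a range $[i-w,i+w]$ with
$$\sum_{|j-i|<w}|z_j^{(t)}|\ge cw^{-1/2}.\tag{S.1}$$
For $t=0$, this is (R2) with $w=1$. For $t\ge1$, we have $\|u^{(t)}\|_\infty\le C(\ell H_t)^{1/2}$, because $H_t\le n^{2/3}$. Choose $w\le C\ell H_t$ with $8\|u^{(t)}\|_\infty\le\sqrt w$. The sequence $U=S+u^{(t)}$ has second difference $z^{(t)}$. At the index $i$ supplied by (R2),
$$\tfrac12\sqrt w\le|U_{i+w}-2U_i+U_{i-w}|\le w\sum_{|j-i|<w}|z_j^{(t)}|.$$
This proves (S.1), which implies (c).

By the Cauchy–Schwarz inequality, the same range has $\sum_j(z_j^{(t)})^2\ge cw^{-2}$. An interval with $|I|\ge H_{t+1}\ge\ell^{5/2}H_t$ contains at least $c|I|/(\ell w)$ disjoint ranges of this kind. Since $H_{t+1}^2=\ell^5\lambda H_t^3$,
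$$|I|\,r^{(t+1)}(I)\ge\frac{cH_{t+1}^2}{\lambda\ell w^3}\ge c\ell\ge1.$$
Thus $r^{(t+1)}$ is $H_{t+1}$-thick. Applying Lemma S1(b) and (c) to $u=GM\varepsilon+GM\beta_0$ completes (a) at step $t+1$.

For (b), let $\zeta_t=\|z^{(t)}\|_\infty/\max(H_t^{-3/2},1/n)$. For $t<T$, (2.3) and (a) give
$$\|z^{(t+1)}\|_\infty\le C\ell^5\zeta_t^2\,(\ell^{1/2}H_{t+1}^{-3/2}+1/n),$$
so $\zeta_{t+1}\le\ell^6\zeta_t^2$. By (R1), $\zeta_0\le\ell$. Therefore $\ell^6\zeta_t\le\ell^{7\cdot2^t}$.

For (d), we have $y-\beta^{(t)}=M'GM(\varepsilon+\beta_0)$, $\|M'GM\varepsilon\|\le\|\varepsilon\|$, and
$$\|M'GM\beta_0\|^2\le(M\beta_0)'GM\beta_0\le CH_t^2/n\le Cn^{1/3}.\qquad\square$$

### S3. Proof of Lemma 2

Let $m$ be a large fixed integer, to be chosen at the end, and put
$$h_t=\lambda^{(3/2)^t-1},\qquad N=\lceil h_{m+1}^2\rceil.$$
Then $h_t^2=\lambda h_{t-1}^3$ and $b=\lceil\lambda h_m\rceil$. By (A3), every fixed power of $\lambda$ is $n^{o(1)}$. We write $x\lesssim x'$ if $x\le(\log\lambda)^Kx'$ for some $K$ depending on $m$. All statements are for sufficiently large $n$.

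**Step 1. Near-ties are rare within a window.** A *window* consists of $N$ consecutive observations. In this step, the procedure is run on one window alone, with the same $\lambda$ and $\xi$. Lemma 1 applies with $N$ in place of $n$, and its stopping index exceeds $m$. For a regular window, $t\le m$, and any interval $B$ of length $b$,
$$\max_{i,j}G^{(t)}_{ij}\lesssim h_t,\quad\|u^{(t)}\|_\infty\lesssim h_t^{1/2},\quad\|z^{(t)}\|_\infty\lesssim h_t^{-3/2},\quad Z_B:=\max_{j\in B}|z_j^{(m)}|\gtrsim h_m^{-3/2},\tag{S.2}$$
where the first two bounds concern $t\ge1$. Call $j\in B$ *leading* if $|z_j^{(m)}|\ge Z_B/4$. We show that
$$E\big[1\{\text{window is regular}\}\cdot\#\{j\in B:j\text{ is leading}\}\big]\le3\lambda.\tag{S.3}$$
The idea is to turn a leading index into the maximizer by a small change of the data. It is in the spirit of the isolation lemma of Mulmuley *et al.* (1987) and of local modification arguments in percolation theory.

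Define $\eta$ by $(1+\eta)^{2^m}=8$. For $j\in B$, let $e_j$ be the $j$th unit vector and put
$$\tilde y=y+sM'e_j,\qquad s=\eta(My)_j/2.$$
This multiplies $(My)_j$ by $1+\eta$, and changes no other entry of $My$ except those at $j\pm1$. Tildes denote quantities computed from $\tilde y$. For regular $y$, we have $|s|\lesssim1$, and we claim that
$$\|\tilde z^{(t)}-z^{(t)}\|_1\lesssim h_t^{-3/2}\quad(0\le t\le m),\qquad\|\tilde u^{(t)}-u^{(t)}\|_\infty\lesssim1\quad(1\le t\le m).\tag{S.4}$$
The case $t=0$ is immediate. If the first bound holds at step $t-1$, then at step $t$ both $\|r\|_\infty$ and $\|\tilde r-r\|_1$ are $\lesssim h_t^{-2}$. Subtracting the two versions of (2.2) gives
$$\tilde u-u=se_j-Gq,\qquad\tilde z-z=q-RGq,\qquad\text{where }q=(\tilde R-R)\tilde u+sr_je_j.$$
Hence $\|\tilde u-u\|_\infty\lesssim1+h_t^{-1}\|\tilde u\|_\infty$. Since $h_t\ge\lambda^{1/2}$, it follows that $\|\tilde u\|_\infty\lesssim h_t^{1/2}$, and then that $\|\tilde u-u\|_\infty\lesssim1$ and $\|q\|_1\lesssim h_t^{-3/2}$. Lemma S1(a) gives $\|\tilde z-z\|_1\le2\|q\|_1$, which proves (S.4).

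Now fix $i\ne j\pm1$. Put $\alpha=1+\eta$ if $i=j$, and $\alpha=1$ otherwise, and let
$$\Delta_t=h_t^{3/2}\,|\tilde z_i^{(t)}-\alpha^{2^t}z_i^{(t)}|.$$
Then $\Delta_0=0$. By (2.3), (S.2), and (S.4), $\Delta_t\lesssim\Delta_{t-1}+h_t^{-1/2}$, so $\Delta_m\lesssim\lambda^{-1/4}$. If $j$ is leading, we conclude that $|\tilde z_j^{(m)}|\ge\{2-o(1)\}Z_B$, whereas $|\tilde z_i^{(m)}|\le\{1+o(1)\}Z_B$ for all $i\in B$ with $|i-j|>1$.

Let $F_j$ be the set of data for which the first maximizer of $|z^{(m)}|$ on $B$ is within distance one of $j$. We have shown that $y\mapsto\tilde y$ maps the event $\{\text{regular},\ j\text{ leading}\}$ into $F_j$. This linear map dilates the coordinate $(My)_j$ by $1+\eta$ and fixes its orthogonal complement. That coordinate is normal with variance $2$ and mean at most $L/N$ in modulus, and on regular data its modulus is at most $7(\log N)^{1/2}$. The map therefore has Jacobian greater than one, and it multiplies the density at regular data by at least $\exp(-C\eta\log N)$.

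Because $\eta=O(2^{-m})$ and $\log N\le3(3/2)^m\log\lambda$, this factor is at least $1/\lambda$ when $m$ is large. Hence
$$\Pr(\text{regular},\ j\text{ leading})\le\lambda\Pr(F_j).$$
Summing over $j$ and using $\sum_j\Pr(F_j)\le3$ proves (S.3).

**Step 2. From a window to the full sample.** From now on, we work on the event that the full sample is regular and $\|y\|\le C\sqrt n$, whose probability tends to one. Consider a regular window, with indices relabeled as $1,\dots,N-1$. In this step, bars denote full-sample quantities restricted to the window. By (2.2),
$$\bar u-u=G\{\bar u_0e_1+\bar u_Ne_{N-1}-(\bar R-R)\bar u\},$$
where $G$ belongs to the window. All entries of $u,\bar u,z,\bar z,r,\bar r$, and $G$ are at most $n^3$ in modulus.

Let $D=\lceil\lambda^2h_m\rceil$. By Lemma S1(c), $G^{(t)}_{ik}\le\exp(-\lambda^{3/2})$ when $t\le m$ and $|i-k|\ge D-1$. Let $\gamma_t$ be the maximum of $|\bar z_i^{(t)}-z_i^{(t)}|$ over the indices with $\min(i,N-i)\ge tD$. The last display and (2.3) give
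$$\gamma_0=0,\qquad\gamma_t\le n^C\{\gamma_{t-1}+\exp(-\lambda^{3/2})\}.$$
Since $\lambda\ge c_0\log n$, we obtain $\gamma_m\le1/n$.

Divide the sample into consecutive windows, remove a margin of $mD$ indices at both ends of each, and divide the rest into *blocks* of length $b$. Discard all remainders. A block is *usable* if its window is regular. For large $m$, the expected number of indices outside usable blocks is at most
$$n(2mD+b+2)/N+N\le n/h_{m+1}.$$
Let $\mathcal A_0$ consist of these indices and the leading indices of the usable blocks. By (S.3) and Markov's inequality, with probability tending to one, $|\mathcal A_0|\le n\lambda/h_m$ and at most $n\lambda/h_{m+1}$ indices lie outside usable blocks.

For $j\notin\mathcal A_0$, let $j^*\in\mathcal A_0$ be the first maximizer in its block for the window's own iteration. All quantities below refer to the full sample. By (S.2) and $\gamma_m\le1/n$,
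$$|z_j^{(m)}|\le\tfrac13|z_{j^*}^{(m)}|\ \text{ for }j\notin\mathcal A_0,\qquad r^{(m+1)}\lesssim h_{m+1}^{-2}\ \text{ on usable blocks}.\tag{S.5}$$

**Step 3. The later smoothers have few pieces.** Let $k_t$ be the smallest number of indices whose removal leaves only intervals with $|I|\,r^{(t)}(I)\le1$. Remove the indices outside usable blocks, together with every $\lfloor h_{m+1}/\lambda\rfloor$th index. By (S.5), this shows that $k_{m+1}\le3n\lambda/h_{m+1}$.

At a step $t>m$, write $z=z^\varepsilon+z^0$, where $z^\varepsilon=RGM\varepsilon$ and $z^0=RGM\beta_0$. If $|I|\,r(I)\le1$ and $i\in I$, then Lemma S1(a) gives
$$\sum_{j\in I}r_jG_{jj}\le\sum_{j\in I}r_j(G_{ij}+|I|)\le2.$$
By Lemma S1(a), (b) and the Cauchy–Schwarz inequality,
$$\sum_{j\in I}|z_j^\varepsilon|\le6(\ell/|I|)^{1/2},\qquad\|z^0\|_1\le L.\tag{S.6}$$

A nonnegative sequence with sum $V$ can be split into pieces with sums at most $v$ by greedily removing at most $V/v$ entries. Thus, after removing at most $12(\ell/\lambda)^{1/2}$ indices from each $I$, and at most $2L(n/\lambda)^{1/2}$ further indices overall, each remaining piece $I'\subset I$ satisfies
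$$\sum_{j\in I'}|z_j^{(t)}|\le\tfrac12(\lambda/|I|)^{1/2}+\tfrac12(\lambda/n)^{1/2}\le(\lambda/|I'|)^{1/2}.$$
Then $|I'|\,r^{(t+1)}(I')\le1$, so $k_{t+1}\le C(k_t+\sqrt n)$. Since $\tau=O(\log\ell)$ and $\ell\le\lambda/c_0$,
$$k_t\le\lambda^{C_1}n/h_{m+1}\qquad(m<t\le\tau),\tag{S.7}$$
where $C_1$ does not depend on $m$.

**Step 4. The dual variable is nearly constant on most blocks.** Call a block $B$ *unbalanced* at step $t$ if $\max_B|u^{(t)}|>2\min_B|u^{(t)}|$. Put
$$\Gamma=\lceil h_m^{1/4}\rceil,\qquad w=\Gamma b,\qquad a=(\ell b)^{1/2},$$
and divide the indices into consecutive *stretches* of length $w$, with a remainder of fewer than $w$ indices.

Fix $m<t\le\tau$ and a removal set of size $k_t$. A stretch $J$ is *good* if it contains no removed index and $\sum_{j\in J}|z_j^{(t)}|\le a/w$. A stretch with no removed index lies in one of at most $k_t+1$ intervals with $|I|\ge w$ and $|I|\,r(I)\le1$. By (S.6), the number of stretches that are not good is therefore at most
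$$k_t+(w/a)\{6(k_t+1)(\ell/w)^{1/2}+L\}.$$
By (S.7) and $b/h_{m+1}\le2(\lambda/h_m)^{1/2}$, their total length is at most $n\lambda^{C_1+1}h_m^{-1/8}$.

The second difference of $u+W$ is $z-M\beta_0$. On a good stretch $J$, its $\ell_1$ norm is at most $2a/w$. Hence there is an affine function $\psi$, of slope $d$ say, with $|u_i+W_i-\psi_i|\le2a$ on $J$. By (R1), the oscillation of $u$ on a block inside $J$ is at most $|d|b+7a$. On an unbalanced block, $\max|u|$ is at most twice the oscillation, so $|u_i|\le2|d|b+14a$ there.

Suppose that two indices of unbalanced blocks inside $J$ are at a distance $x\ge8b$. Then
$$|d|x\le4|d|b+32a+3(\ell x)^{1/2},$$
which implies $|d|b\le11a$. In this case, every index of an unbalanced block inside $J$ satisfies $|W_i-\psi_i|\le38a$. In all cases, these blocks contain at most $8b+Q_J$ indices, where
$$Q_J=\max_{\psi\text{ affine}}\#\{i\in J:|W_i-\psi_i|\le38a\}.$$

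The variable $Q_J$ does not depend on the iteration. If $i<j<k$ are counted for the same $\psi$, then $W_j$ is within $76a$ of the chord from $(i,W_i)$ to $(k,W_k)$. This deviation is normal with variance at least $\min(j-i,k-j)/2$. Summing the resulting probabilities over all triples gives $E\binom{Q_J}{3}\le Caw^{5/2}$. By Jensen's inequality,
$$EQ_J\le Cw(\ell/\Gamma)^{1/6}.$$

The blocks that are not contained in a stretch cover at most $Cn/\Gamma$ indices. Apply Markov's inequality to $\sum_JQ_J$, and sum over the at most $\tau\le\lambda$ steps. With probability tending to one, the blocks that are unbalanced at some step $m<t\le\tau$ cover at most $n\lambda^{C_2}h_m^{-1/24}$ indices, where $C_2$ does not depend on $m$.

**Step 5. Conclusion.** Let $\mathcal A$ be the union of $\mathcal A_0$ and these unbalanced blocks. Choose $m$ so large that the bounds above give $|\mathcal A|\le n\lambda^{-A}$. For $j\notin\mathcal A$, we have $|u_j^{(t)}|\le2|u_{j^*}^{(t)}|$ for $m<t\le\tau$. Starting from (S.5), induction with (2.3) yields
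$$|z_j^{(t)}|\le\tfrac12(2/3)^{2^{t-m}}|z_{j^*}^{(t)}|.\qquad\square$$

### S4. Proof of Lemma 3

We use a truncated form of the standard majorization argument for the logarithmic penalty; see Geman and Reynolds (1992) for the general principle. Put $\delta=n^{-10}$. By (2.4), a difference of modulus at most $\delta$ is at least halved at every later step. The sets $\mathcal A_t=\{j:|z_j^{(t)}|>\delta\}$, for $t\ge s$, therefore decrease and are contained in $\mathcal A$.

Let $\chi_j$ be the vector with entries $1\{i>j\}$, so that $M\chi_j=e_j$, and set
$$\phi_t=\beta^{(t)}-\sum_{j\notin\mathcal A_t}z_j^{(t)}\chi_j.$$
Then $\sum_{t\ge s}\|\phi_t-\beta^{(t)}\|\le2n^{3/2}\delta$. Hence
$$\sum_{t\ge s}\big|\|y-\phi_t\|^2-\|y-\beta^{(t)}\|^2\big|\le1.$$
Comparing $\beta^{(t+1)}$ with $\phi_t$ in (2.1) gives
$$\|y-\beta^{(t+1)}\|^2\le\|y-\phi_t\|^2+\lambda\sum_{j\in\mathcal A_t}\big\{1-(z_j^{(t+1)}/z_j^{(t)})^2\big\}.$$
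If $j\in\mathcal A_{t+1}$, its summand is at most $2\log|z_j^{(t)}/z_j^{(t+1)}|$. At the single step where $j$ leaves, its summand is at most one. On summing over steps, the logarithms telescope, and each $j\in\mathcal A$ contributes at most $1+2\log(2n/\delta)\le C\log n$. $\square$

### S5. Proofs of Theorem 1 and Proposition 1

We work on the event that the data are regular and that $\|y\|$ and $\|\varepsilon\|$ are at most $C\sqrt n$. Its probability tends to one.

*Proof of Theorem 1(i).* Apply Lemma 2 with $A>2$. Let $t_1\ge m$ be the first integer with
$$\rho:=(2/3)^{2^{t_1-m}}\le\lambda^{-A}b^{-2}.$$
Then $2^{t_1}=O(\log\lambda)$, so $t_1\le\tau$. Moreover, by (A3),
$$\log H_{t_1}\le(3/2)^{t_1}\log(\ell^5\lambda)=O\{(\log\lambda)^{1/\kappa}\}=o(\log n).$$
Thus $t_1<T$, and Lemma 1(d) gives $\|y-\beta^{(t_1)}\|\le\|\varepsilon\|+Cn^{1/6}$.

For $t_1\le t<\tau$, move each jump at $j\notin\mathcal A$ to $j^*$, by setting
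$$\phi=\beta^{(t)}-\sum_{j\notin\mathcal A}z_j^{(t)}(\chi_j-\chi_{j^*}).$$
Each index serves as $j^*$ for at most $2b$ indices $j$. Hence $M\phi$ vanishes outside $\mathcal A$, and $|(M\phi)_i|\le2|z_i^{(t)}|$ on $\mathcal A$. Each vector $\chi_j-\chi_{j^*}$ has squared norm at most $b$, and each coordinate lies in the support of at most $2b$ of them. Therefore
$$\|\phi-\beta^{(t)}\|^2\le4b^3\rho^2\|z^{(t)}\|^2\le Cn\lambda^{-2A}.$$
Comparing $\beta^{(t+1)}$ with $\phi$ in (2.1), we find
$$\|y-\beta^{(t+1)}\|\le\|y-\phi\|+2(\lambda|\mathcal A|)^{1/2}\le\|y-\beta^{(t)}\|+C\sqrt n\,\lambda^{(1-A)/2}.$$
Since $\tau=o(\lambda^{1/2})$, summing over $t$ and squaring yields
$$\|y-\beta^{(\tau)}\|^2\le\|\varepsilon\|^2+n\lambda^{1-A/2}.$$

Because $2^\tau/\log n\to\infty$, Lemma 2 also gives $|z_j^{(\tau)}|\le n^{-10}$ for $j\notin\mathcal A$. By Lemma 3, for all $t\ge\tau$,
$$\|y-\beta^{(t)}\|^2\le\|\varepsilon\|^2+Cn\lambda^{1-A/2},$$
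and $\beta^{(t)}$ is within $n^{-8}$ of a vector $\phi$ whose jumps lie in $\mathcal A$. Applying (R1) on the constant pieces of $\phi$, followed by the Cauchy–Schwarz inequality, gives
$$|\varepsilon'\phi|\le3\{\ell(|\mathcal A|+1)\}^{1/2}\|\phi\|\le Cn\lambda^{(1-A)/2}.$$
Also, $\varepsilon'\beta_0=O_p(\sqrt n)$. The identity
$$\|\beta^{(t)}-\beta_0\|^2=\|y-\beta^{(t)}\|^2-\|\varepsilon\|^2+2\varepsilon'(\beta^{(t)}-\beta_0)$$
now shows that $\sup_{t\ge\tau}\|\beta^{(t)}-\beta_0\|^2\le Cn\lambda^{1-A/2}$, with probability tending to one. Since $A$ is arbitrary, (i) follows. $\square$

*Proof of Theorem 1(ii).* Let $p=\log2/\log(3/2)=\kappa/(1-\kappa)$. From $H_{T-1}\le n^{2/3}$, we obtain $(3/2)^{T-1}\le1+\ell/\log\lambda$. By the assumption on $\lambda$ and the inequality $14\cdot3^{-p}<2.2$,
$$7\cdot2^T\log\ell\le14\Big(1+\frac{\ell}{\log\lambda}\Big)^p\log\ell\le\{14\cdot3^{-p}+o(1)\}\,\ell^\kappa(\log\ell)^{1-\kappa}\le\tfrac34\log\lambda.$$
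The rescaling by $\sigma$ changes $\log\lambda$ by a constant, and does not affect these bounds. Lemma 1(b) gives $\|z^{(T)}\|_\infty\le\lambda^{3/4}/n$. By (2.4), $\|z^{(t)}\|_\infty$ is then multiplied by at most $C\lambda^{-1/4}<1$ at every later step. Thus $z^{(t)}\to0$. Every iterate after the initial one has mean $\bar y$, so $\beta^{(t)}\to\bar y\mathbf 1$. $\square$

*Proof of Proposition 1.* The initial value is the orthogonal projection of $y$ onto the vectors that are constant on the $k$ groups. By (2.3), all iterates lie in this subspace. Pythagoras' theorem and Lemma 3, with $s=0$, give
$$\|\beta^{(t)}-\beta^{(0)}\|^2=\|y-\beta^{(t)}\|^2-\|y-\beta^{(0)}\|^2\le C\lambda k\log n.$$
In addition, $E\|\beta^{(0)}-\beta_0\|^2\le Cn/k^2+k$. The choice of $k$ completes the proof. $\square$
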